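# Scheduling Mutualcast Trees in Peer-to-Peer Conferencing: A Sharp Load Threshold and the Undecidability of Global Fluid Stability

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a peer-to-peer conference routed over Mutualcast trees, each uplink carries the peer's own stream and the traffic it relays. We ask when the order of service between the two does not matter. We use a fluid model with fixed tree rates, in which each peer sends its own stream in the order generated. A tree packing is called safe if every work-conserving schedule empties all queues. For $n$ participants, we prove that every packing with uplink loads below $(n-1)/(2(n-2))$ is safe, and that this threshold is exact. Every packing with loads below one can be replaced by a safe packing with the same stream rates and loads. However, no algorithm can decide whether a given packing is safe, even when all uplinks have equal capacity and equal load. Consequently, global stability is undecidable for multiclass fluid networks with proportional routing, already with two classes per station and at most two stations per route.**

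## I. Introduction

A participant in a Peer-to-Peer (P2P) conference uses its uplink for two purposes: to send its own video, and to forward the video of others. Chen, Ponec, Sengupta, Li and Chou [1] showed that when uplinks are the only bottlenecks, the depth-1 and depth-2 Mutualcast trees of [2] achieve the entire rate region of such a conference. They also gave a distributed algorithm that finds optimal tree rates. Their formulation has one capacity constraint per uplink, and it regards scheduling as settled once the trees are packed.

Tree rates determine how much an uplink sends, but not in what order. A peer that serves relayed traffic first holds back its own stream. Its relays are starved for a while and then receive a burst, each packet of which must be copied to all the remaining receivers. While they do so, they may hold back their own streams in turn.

A designer who controls every uplink can stop this by giving own traffic priority. If the order is left to independent clients, a stronger guarantee is needed. This leads to the question of this paper: *for which Mutualcast packings does every work-conserving order of service clear the queues?*

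### A. Related Work

Kumar and Seidman [3] and Rybko and Stolyar [4] discovered that a network can be unstable although every station is underloaded. Our unstable two-peer example is their mechanism, with packet replication playing the role of a slow second service. Dai [5] related the stability of queueing networks to that of their fluid models. A fluid network that drains under every work-conserving schedule is called *globally stable*.

For two stations, global stability has exact tests, due to Bertsimas, Gamarnik and Tsitsiklis [6] and to Dai and Vande Vate [7]. With three stations, the stability region need not even be monotone in the service times [8]. For larger networks there are sufficient conditions, including piecewise linear Lyapunov functions [9] and the recent framework of [10]. Our Lyapunov functions belong to the family used in [9]. In adversarial queueing, unicast routes with at most $d$ links are stable under every work-conserving rule at loads below $1/d$ [11].

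The closest negative results are those of Gamarnik [12] and of Gamarnik and Katz [13]. They prove that stability is undecidable for discrete queueing systems under a *specified* policy, and their constructions rely on that policy to execute a counter machine. In the global problem there is no policy to program. To our knowledge, its decidability for fluid networks has been open.

We reduce from Hooper's immortality problem [14]. The use of that problem, with tapes encoded by real numbers, to obtain undecidable stability questions is due to Blondel, Bournez, Koiran and Tsitsiklis [15].

### B. Our Contributions

All results concern the fluid model of Section II, with fixed tree rates and with each peer's own stream sent in order.

- **An Exact Load Threshold:** In an $n$-party conference with arbitrary uplink capacities, every packing with loads below $(n-1)/(2(n-2))$ is safe. No larger threshold is valid. The threshold is $1$ for three parties and $3/4$ for four, and it tends to $1/2$.
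- **Safe Packings at Every Interior Rate:** Cancelling relay cycles makes a packing safe without changing any stream rate or uplink load.
- **Undecidability:** It is undecidable whether a given packing is safe, even if it is utility-optimal for a common target load below one. The draining time of safe packings has no computable bound. In the hard instances the backlog stays bounded, and what cannot be decided is whether it always clears.

Section II defines the model. Section III proves the threshold and the existence of safe packings. Section IV gives the undecidability result, and Section V concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

### A. Packings and Loads

There are $n\ge3$ participants, and peer $v$ has uplink capacity $C_v$. Every peer sends a stream to all the others. For $u\ne v$, let $x_{uv}\ge0$ be the rate of the tree on which $u$ sends to $v$, and $v$ forwards to the other $n-2$ peers. Let $x_{uu}\ge 0$ be the rate of the tree on which $u$ sends directly to all $n-1$ receivers. The stream rate is $z_u=\sum_v x_{uv}>0$.

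Define the own load and the relay loads by

$$a_u=\frac{z_u+(n-2)x_{uu}}{C_u},\qquad b_{uv}=\frac{(n-2)x_{uv}}{C_v}\ \ (u\ne v),\qquad b_{vv}=0 .$$

Put $b_v=\sum_u b_{uv}$. The *load* of $v$ is $\rho_v=a_v+b_v$. We call $x$ a *packing* if $\rho_v<1$ for all $v$. Its *relay graph* has an edge $u\to v$ whenever $b_{uv}>0$.

### B. Queue Dynamics

Each peer has two queues. The first holds its own stream, which leaves in the order generated and is spread over the trees in proportion to their rates. Its content is measured by the *lag* $\ell_v\ge0$, in seconds of stream. The second holds traffic to be relayed. Its content $Q_v\ge0$ is measured in seconds of uplink time. Peer $v$ is *busy* if $\ell_v+Q_v>0$, and *idle* otherwise.

Let $\sigma_v(t),\tau_v(t)\ge0$ be the fractions of the uplink given to the two queues. A *trajectory* is an absolutely continuous nonnegative pair $(\ell,Q)$ such that, almost everywhere,

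$$\dot\ell_v=1-\frac{\sigma_v}{a_v},\qquad \dot Q_v=\sum_u b_{uv}\frac{\sigma_u}{a_u}-\tau_v, \tag{1}$$

$$\sigma_v+\tau_v\le1,\quad\text{with equality while } v \text{ is busy}. \tag{2}$$

Condition (2) is work conservation. The slopes of $\ell_v$ lie in $[-\gamma_v,1]$, where $\gamma_v=1/a_v-1$.

This is a standard multiclass fluid network [5]. A fraction $x_{uv}/z_u$ of the output of the own class at $u$ joins the relay class at $v\neq u$, and the remaining fluid leaves.

*Definition 1:* A packing is *safe* if there is a finite $T^*$ such that every trajectory with $\sum_v(\ell_v(0)+Q_v(0))\le1$ is zero at all times $t\ge T^*$. The least such $T^*$ is its *draining time*.

Safety is global stability of the fluid network. Scaling state and time by the same factor preserves trajectories, so the normalization of the initial state is immaterial.

### C. Two Basic Properties

Define

$$M_{uv}=\frac{b_{uv}}{1-b_v},\qquad H_v=\sum_u M_{uv}\ell_u,\qquad r_v=\frac{Q_v}{1-b_v},\qquad W_v=\ell_v+r_v+H_v .$$

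The term $H_v$ measures relay work for $v$ that is still held by other peers. The quantity $W_v$ is the lag that $v$ would reach if it received all this work and served only relayed traffic until none was left.

*Lemma 1:* On every trajectory:

1. If $v$ is idle, then $W_v=H_v$.
2. While $v$ is busy, $\dot W_v=-c_v\sigma_v$, where $c_v=1/a_v-1/(1-b_v)>0$.
3. A busy interval of $v$ that starts at time $s$ lasts at most $W_v(s)/(1-\rho_v)$.

*Proof:* Refer to Appendix A. ∎

The next lemma lets us construct a trajectory by prescribing only its lags.

*Lemma 2:* For each $v$, let $\ell_v\ge0$ be continuous and piecewise linear on an interval starting at $t_0$, with slopes in $[-\gamma_v,1]$. There is a backlog function $Q$ with $Q(t_0)=0$ that has the following property. The pair $(\ell,Q)$ is a trajectory on every subinterval where, for each $v$ and almost every $t$, at least one of these conditions holds:

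$$\ell_v(t)=0;\qquad \dot\ell_v(t)=-\gamma_v;\qquad H_v(s)-H_v(t)>t-s\ \text{ for some } s\in[t_0,t). \tag{3}$$

*Proof:* Refer to Appendix A. ∎

## III. Packings That Need No Scheduling

### A. A Sharp Load Threshold

We start with a sufficient condition.

*Proposition 1:* A packing is safe if the spectral radius of $M$ is less than one.

*Proof:* Refer to Appendix B. ∎

Every relayed packet was first sent by its source, so relay load at one peer requires own load at another. This constraint turns Proposition 1 into an exact bound.

*Theorem 1:* Let $\rho_n^*=(n-1)/(2(n-2))$.

1. For any uplink capacities, every packing with all loads below $\rho_n^*$ is safe.
2. Let $n\ge4$ and $\rho_n^*\le\rho<1$. There is an unsafe packing with equal uplinks, equal stream rates and all loads equal to $\rho$. If $\rho>\rho_n^*$, it has a trajectory with $\limsup_{t\to\infty}\max_v\ell_v(t)/t>0$.

*Proof:* Refer to Appendix C. ∎

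### B. Cancelling Relay Cycles

Above the threshold, safety depends on which of the many packings with given stream rates is used.

*Theorem 2:* For every packing there is a safe packing with the same stream rates and the same loads.

*Proof:* Suppose the relay graph has a directed cycle, and let $\epsilon$ be the smallest tree rate on it. For each edge $u\to v$ of the cycle, move rate $\epsilon$ from $x_{uv}$ to $x_{uu}$. Each peer on the cycle makes $(n-2)\epsilon$ more own transmissions and $(n-2)\epsilon$ fewer relay transmissions per unit time. Stream rates and loads are unchanged, and at least one edge disappears.

Repeating this step gives an acyclic relay graph. Then $M$ is nilpotent, and Proposition 1 applies. ∎

By the rate region theorem of [1], every interior rate vector therefore has a safe packing. The proof also shows how to select one. Charge the utility an arbitrarily small positive amount per unit rate on depth-2 trees. Cancelling a cycle then strictly improves the objective, so every maximizer is acyclic.

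## IV. Deciding Whether a Packing Is Safe

The utility problem of [1] does not itself prefer acyclic packings. It is thus natural to look for a test that recognizes the safe ones.

*Theorem 3:* No algorithm decides, given $n$ and a rational packing for $n$ participants with unit uplinks, whether the packing is safe. This remains true for packings in which all loads equal a common value $\rho<1$, which is part of the input. No computable function of the input bounds the draining time of the safe packings in this class.

Every tree uses $n-1$ transmissions per packet, so a packing with all loads equal to $\rho$ maximizes the total stream rate under the load limit $\rho$. If its stream rates are $z_v^*$, it also maximizes $\sum_v z_v^*\log z_v$. The hard instances are therefore optima of the problem in [1], with logarithmic utilities and capacities $\rho$.

*Corollary 1:* Global stability is undecidable for multiclass fluid networks with rational data and proportional routing, even with two classes per station and at most two stations per route.

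The reduction builds a conference in which a certain measure of backlog can never increase. To keep it from decreasing, the peers must hold and release their streams at exactly coordinated times. One shared peer shortens all holding periods that end at a given instant by a common factor. This imposes linear equations on the release times. The factor can change only at a bounded speed, which imposes disjunctions. Together these constraints can simulate a Turing machine.

### A. Constraint Systems

A *system* is a finite list of conditions

$$L_j(\xi,\xi')\notin I_j,\qquad \xi,\xi'\in\mathbb R^d .$$

Each $L_j$ is a rational linear form, and each $I_j$ is a nonempty open interval with rational or infinite endpoints. We require the list to imply $\xi,\xi'\in[0,1]^d$. A *run* is a sequence in which every pair of consecutive terms satisfies all the conditions.

*Lemma 3:* It is undecidable whether a given system has arbitrarily long runs.

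*Proof:* Refer to Appendix D. ∎

### B. Timetables

A *timetable* is an infinite directed graph whose vertices, called *events*, have rational *nominal times* $\bar t_e$. Arcs go forward in time, and the graph is invariant under a time shift $P_0$. *Block* $k$ is the finite set of events with times in $((k-1)P_0,kP_0]$. The *span* of an arc or path is the difference between the nominal times of its ends.

A real function $y$ on the events is *straight* if each event $e$ has a *slope* $m_e$ with

$$y_e-y_f=m_e(\bar t_e-\bar t_f)\qquad\text{for every arc } f\to e. \tag{4}$$

In other words, the points $(\bar t,y)$ of an event and of its predecessors are collinear.

*Lemma 4:* From a system one can compute a timetable with an integer period $P_0$, whose events are classified as *base*, *test* or *ordinary*, and which has the following properties.

- **(T1)** For each condition $j$, every block contains a test event $g_j$ and a base event $h_j$ with the same nominal time. Apart from these pairs, nominal times differ by at least $1$. Block $k$ ends with base events at $kP_0-1$ and $kP_0$.
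- **(T2)** Each base event has arcs from the two preceding base events. Arcs incident to $h_j$ join base events only. Every arc starts in the block of its head or in the preceding block.
- **(T3)** Every event has a path to the last event of its block. It can also be reached from a base event in its own or the preceding block.
- **(T4)** The straight functions that vanish on base events correspond bijectively to the sequences $(\xi^k)$ in $\mathbb R^d$. Values and slopes in block $k$ are fixed linear forms in $(\xi^{k-1},\xi^k)$. The event $g_j$ has value $L_j(\xi^{k-1},\xi^k)$ and slope zero. The same holds on the part of the timetable up to any given block.

*Proof:* Refer to Appendix E. ∎

### C. The Conference

**Constants.** Let $\Delta$ be the largest in-degree of the timetable, and put

$$P=5P_0,\qquad \gamma=8P\Delta,\qquad a=1/(\gamma+1).$$

Let $K$ bound the absolute values and slopes in (T4) for sequences in $[0,1]^d$. Let $K'$ bound the absolute values of the finite endpoints of the $I_j$. Choose a rational $\theta>0$ with

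$$1/\theta\ge100(\gamma P^2+K+K'),\qquad\text{and put }\mu=\theta^2. \tag{5}$$

**Tests.** Define

$$(\alpha_j,\beta_j)=\theta^3I_j\cap(-\theta,\theta),\qquad \eta_j=\frac{\gamma}{\gamma+1}(\beta_j-\alpha_j).$$

These intervals are nonempty by (5). In every block, move $h_j$ so that $\bar t_{g_j}-\bar t_{h_j}=\eta_j-\beta_j$. It moves by at most $3\theta$, and by (T2) this does not affect (T4). For every real $y$ we now have

$$y\notin(\alpha_j,\beta_j)\iff \bar t_{g_j}+y-\bar t_{h_j}\notin(-\eta_j/\gamma,\ \eta_j). \tag{6}$$

Give each event a *level* $\bar\ell_e$, equal to $0$ for base events, $\eta_j$ for $g_j$, and $1/4$ for ordinary events. Put $\bar\phi_e=1-\mu\bar\ell_e$.

**Core peers.** Identify events and arcs whose times differ by a multiple of $P$. There is one *arc peer* for each class of arcs, and one shared peer $S$. For the arc peer $u=(f\to e)$, set

$$T_u=(\bar t_e-\bar t_f)/\bar\phi_e,\qquad\text{so that }\ 1/2\le T_u\le P .$$

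Let $F$ be one class of arcs joining the last two events of a block, so $T_F=1$. Set $T_S=4P$. The nonzero entries of $M$ between core peers are

$$M_{uv}=\frac{T_v}{\deg(e)\,T_u}\ \ \text{ if } u \text{ enters and } v \text{ leaves } e,\qquad M_{Sv}=\mu T_v,\qquad M_{FS}=2P. \tag{7}$$

Here $u,v$ range over the arc peers, and $\deg(e)$ is the in-degree of $e$. Every column sum in (7) is at most $3P$. Every nonzero entry between arc peers satisfies $\gamma M_{uv}\ge4$.

**Realization as a packing.** Give each core peer the own load $a$, and put $b_{uv}=2aM_{uv}$ between core peers. Add a peer $0$ with

$$b_{0v}=1-2a-\sum_{u\text{ core}}b_{uv}\ \ge 0$$

for every core peer $v$. Then $1-b_v=2a$, so (7) agrees with the definition of $M$ in Section II. Each core peer has $\gamma_v=\gamma$ and load $1-a$.

Add further peers that use only their direct trees, bringing the total to $n$. These peers and peer $0$ relay nothing and have own load $1-a$. With unit uplinks, the tree rates are

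$$x_{uv}=\frac{b_{uv}}{n-2}\ \ (u\neq v),\qquad x_{uu}=\frac{a_u-\sum_{v\ne u}x_{uv}}{n-1}.$$

Choose $n$ large enough that all $x_{uu}$ are positive. This gives a computable rational packing with all loads equal to $1-a$.

### D. Correctness of the Reduction

*Lemma 5:* There is a computable constant $B$ with the following property. If the system has a run of $N+1$ terms and $NP_0>2P$, then the packing has a trajectory that starts with $\sum_v(\ell_v+Q_v)\le B$ and is nonzero throughout an interval of length $NP_0-2P$.

*Proof:* Refer to Appendix F. ∎

*Lemma 6:* If the packing is not safe, then the system has arbitrarily long runs.

*Proof:* Refer to Appendix G. ∎

*Proof of Theorem 3:* By Lemmas 5 and 6, the packing is unsafe exactly when the system has arbitrarily long runs. Lemma 3 gives undecidability.

Suppose that a computable function bounded the draining times of the safe instances. By Lemma 5 and scaling, we could compute an $N$ such that a safe instance has no run of $N+1$ terms. An unsafe instance does have such a run. The existence of a run of given length is a finite disjunction of rational linear feasibility problems. We could therefore decide safety, which is a contradiction. ∎

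## V. Conclusion and Future Work

In the fluid model studied here, the capacity constraints of a Mutualcast packing settle the scheduling problem at all loads below $(n-1)/(2(n-2))$, and no larger threshold suffices. At higher loads a safe packing is easy to construct, but no algorithm recognizes all safe packings. This favors removing relay cycles when rates are allocated over testing the allocation afterwards.

Three questions remain. Our model does not let a source reorder its own packets across trees, and allowing this may lower the threshold. Our hard instances have bounded backlog, so we have not settled whether unbounded growth is decidable. Finally, we have kept the tree rates fixed. The interaction between service order and the delay feedback of [1] needs a separate analysis.

## Appendix

### A. Proofs of Lemmas 1 and 2

Equation (1) and the bound $\tau_v\le1$ give

$$\frac{d}{dt}(r_v+H_v)=\frac{b_v-\tau_v}{1-b_v}\ge-1. \tag{8}$$

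*Proof of Lemma 1:* Part 1 is immediate. For part 2, substitute $\tau_v=1-\sigma_v$ in (8) and add $\dot\ell_v$. The constant $c_v$ is positive because $a_v<1-b_v$.

For part 3, the quantity $a_v\ell_v+(1-b_v)(r_v+H_v)$ lies between $0$ and $W_v$. Its derivative is $\rho_v-1$ while $v$ is busy. ∎

*Proof of Lemma 2:* Put $\sigma_v=a_v(1-\dot\ell_v)\in[0,1]$. This determines a piecewise constant nonnegative input rate to every relay queue. Serve that queue with the remaining capacity. That is, take $\tau_v=1-\sigma_v$ when $Q_v>0$, and take the smaller of $1-\sigma_v$ and the input rate when $Q_v=0$. This defines $Q\ge0$ satisfying (1).

Work conservation can fail only when $Q_v=0$, $\ell_v>0$ and $\sigma_v<1$. The first two alternatives in (3) exclude this. By (8),

$$r_v(t)\ge H_v(s)-H_v(t)-(t-s),$$

so the third alternative gives $Q_v(t)>0$ and excludes it too. ∎

### B. Proof of Proposition 1

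Let $T=\sum_{k\ge0}(M^{\mathsf T})^k\mathbf 1$. Then $T>0$ and $\sum_uM_{uv}T_u=T_v-1\le cT_v$ for some $c<1$. Put $V=\max_vW_v/T_v$. An idle peer has $W_v/T_v\le cV$, and $W_v$ does not increase while $v$ is busy.

It follows that $V$ is nonincreasing. Otherwise, on some interval, it would first attain its maximum after the left endpoint. The peer attaining that maximum could be neither busy nor idle.

Let $\kappa=\max_vT_v/(1-\rho_v)$. Every peer is idle at some time in $[0,\kappa V(0)]$. Comparing $W_v(t)$ with its value at the last idle time gives $V(t)\le cV(0)$ for $t\ge\kappa V(0)$. By iteration, $V$ vanishes from time $\kappa V(0)/(1-c)$ on. ∎

### C. Proof of Theorem 1

*Part 1.* Put $p=(n-1)/2\ge1$. Suppose that $M$ has spectral radius at least one. By the Perron–Frobenius theorem, there is a nonzero $T\ge0$ with $T_v\le\sum_uM_{uv}T_u$. In particular, $T_v=0$ whenever $b_v=0$.

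For $b_v>0$, let $\kappa_v=(1-b_v)/b_v$. Then $\kappa_vT_v\le\sum_u(b_{uv}/b_v)T_u$, and Jensen's inequality gives

$$b_v\kappa_v^pT_v^p\le\sum_ub_{uv}T_u^p .$$

Multiply by $C_v$ and sum over $v$. Since $\sum_vC_vb_{uv}\le(n-2)z_u\le(n-2)C_ua_u$, we obtain

$$\sum_{v:\,b_v>0}C_v\,b_v\kappa_v^p\,T_v^p\le\sum_vC_v\,(n-2)a_v\,T_v^p . \tag{9}$$

However, Bernoulli's inequality and $\rho_v<\rho_n^*$ give

$$b_v\kappa_v^p\ge b_v\bigl(1+p(\kappa_v-1)\bigr)=(n-2)(\rho_n^*-b_v)>(n-2)a_v .$$

This contradicts (9). Hence the spectral radius is less than one, and Proposition 1 applies.

*Part 2.* Take unit uplinks and stream rates $z=\rho/(n-1)$. Peers 1 and 2 send their entire streams through each other, and all other peers use their direct trees. All loads equal $\rho$. Peers 1 and 2 have own load $z<1/3$ and relay load $b=(n-2)z\ge1/2$. Thus $\gamma=1/z-1>1$ and $m=b/(1-b)\ge1$.

Let $s_0=0$ and $s_{k+1}=s_k+m^{k+1}$. At time $s_k$, one of the two peers has lag $m^k$ and the other has lag zero. On $[s_k,s_{k+1}]$, let the first lag fall at slope $-\gamma$ until it reaches zero, and let the second rise at slope $1$. The roles then alternate. All other lags are zero.

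For the rising peer $v$ and $s_k<t<s_{k+1}$,

$$H_v(s_k)-H_v(t)=m\min\{\gamma(t-s_k),\,m^k\}>t-s_k .$$

Lemma 2 gives a trajectory that never empties. If $\rho>\rho_n^*$, then $m>1$ and $m^k/s_k\to(m-1)/m>0$. ∎

### D. Proof of Lemma 3

A configuration of a deterministic Turing machine consists of a state, a head position and an arbitrary two-sided tape, which may have infinitely many nonblank symbols. It is *immortal* if the machine never halts when started from it. Hooper [14] proved that it is undecidable whether a given machine has an immortal configuration.

Let the alphabet be $\{0,\dots,\nu-1\}$, and let the head move at every step. The maps $\psi_c(\zeta)=(2c+\zeta)/(2\nu)$ are injective and send $[0,1]$ to disjoint subintervals of $[0,1]$. Call a pair (state, scanned symbol) a *control* if the machine has a move for it.

The vector $\xi$ has a coordinate $\chi_q$ for each control $q$, and two coordinates $\zeta_L,\zeta_R$. On both $\xi$ and $\xi'$ impose

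$$\chi_q\in\{0,1\},\qquad \sum_q\chi_q=1,\qquad \zeta_L,\zeta_R\in[0,1].$$

Now consider each pair of controls $q,q'$. If the move of $q$ does not lead to the state of $q'$, impose $\chi_q+\chi'_{q'}\le1$. Otherwise, suppose that $q$ writes $c$ and moves right, and that $q'$ scans $c'$. Impose

$$|\zeta_L'-\psi_c(\zeta_L)|\le2-\chi_q-\chi'_{q'},\qquad |\zeta_R-\psi_{c'}(\zeta_R')|\le2-\chi_q-\chi'_{q'} .$$

For a left move, exchange $L$ and $R$. These inequalities are equalities when $\chi_q=\chi'_{q'}=1$, and they are vacuous otherwise. Every requirement above is a finite list of conditions of the form $L\notin I$.

An immortal configuration gives an infinite run, by encoding a half-tape $c_1c_2\cdots$ as $\lim_k\psi_{c_1}\circ\dots\circ\psi_{c_k}(0)$.

Conversely, the conditions are closed and $[0,1]^d$ is compact, so arbitrarily long runs give an infinite run. Along it, $\zeta_L$ and $\zeta_R$ behave as stacks. Indeed, the $\psi_c$ are injective with disjoint images, so by induction on nesting, a pop returns the symbol of its matching push and restores the earlier value. Whenever the head revisits a cell, it therefore reads the symbol last written there. Put in each visited cell the symbol read at the first visit. The resulting configuration is immortal. ∎

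### E. Proof of Lemma 4

We describe one block, measuring time from the end of the preceding block.

**Variables.** For $1\le i\le d$, place an ordinary event $w_i$ at time $d+i$. Give it a single incoming arc, from the last event of the preceding block. Equation (4) does not restrict its value, which we call $\xi_i^k$.

Also place an ordinary event $w_i'$ at time $i$. Its incoming arcs are added at the end, and they will force its value to be $-\xi_i^{k-1}$.

**Linear forms.** We append new events at least one time unit after all existing ones. Suppose an event $e$ has time $\tau$, and let $c<0$ be rational. Append a base event at a sufficiently late time $\tau_0$. Then append an ordinary event at time $\tau_0+|c|(\tau_0-\tau)$, with arcs from $e$ and from this base event. Collinearity forces its value to be $cy_e$. Two such steps give any positive multiple.

We can now produce any linear form in existing values, by induction on its number of terms. A new base event gives the zero form. To obtain $cy_e+L$, first append an event $f$ with value $-L$. Next append an event $f'$ with value $cy_e/2$. Finally append an event at time $2\bar t_{f'}-\bar t_f$, with arcs from $f$ and $f'$. Its value is $2y_{f'}-y_f=cy_e+L$.

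**Tests.** For each $j$, append two events with value $L_j(\xi^{k-1},\xi^k)$. Then append $g_j$, with arcs from these two. It has the same value and slope zero. Place the base event $h_j$ at the same time as $g_j$.

**Closing the block.** For each non-base event $e$ constructed so far, append an ordinary event $\hat e$ whose only incoming arc is from $e$. Let $\Lambda$ be the last time used. Choose an integer $P_0$ so large that the times

$$\tau_i=(P_0+d)/2+i,\qquad 1\le i\le d,$$

lie in $[\Lambda+1,P_0-2]$. Place base events at these times and at $P_0-1$ and $P_0$.

Add an arc from every $\hat e$ to the event at $P_0$. Give every base event arcs from the two preceding base events. If a straight function vanishes on base events, its slope there is zero. This forces $y_{\hat e}=0$. It places no restriction on $y_e$, because $\hat e$ has only one predecessor.

Finally, give $w_i'$ arcs from two events of the preceding block: its $w_i$, and its base event at $\tau_i$. That base event lies midway in time between the other two, so the value of $w_i'$ is $-\xi_i^{k-1}$.

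All values are now determined by the sequence $(\xi^k)$, and every sequence gives values that satisfy (4). This proves (T4). Properties (T1)–(T3) follow from the construction. In particular, a non-base event $e$ reaches the end of its block through $\hat e$. ∎

### F. Proof of Lemma 5

Extend the run $\xi^0,\dots,\xi^N$ arbitrarily to a two-sided sequence in $[0,1]^d$. Let $y$ be the straight function that (T4) assigns to $(\theta^3\xi^k)$, with slopes $m_e$. Then $|y_e|,|m_e|\le K\theta^3$. Define the actual event times by $t_e=\bar t_e+y_e$. We prescribe lags on $[0,NP_0]$, with all non-core lags equal to zero.

**The shared peer.** Set

$$\ell_S(t_e)=\bar\ell_e-\bar\phi_em_e/\mu$$

and interpolate linearly between consecutive event times. These values are $0$ at base events, $\eta_j$ at $g_j$, and within $K\theta$ of $1/4$ at ordinary events. All of them lie in $[0,1/2]$.

Consecutive events that do not form a pair $g_j,h_j$ are at least $1/2$ apart, so the slope between them lies in $[-1,1]$. For such a pair in blocks $1,\dots,N$, the run gives $y_{g_j}\notin(\alpha_j,\beta_j)$. By (6), $t_{g_j}-t_{h_j}$ is at least $\eta_j$ or at most $-\eta_j/\gamma$. The slope between them therefore lies in $[-\gamma,1]$.

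Put $\phi=1-\mu\ell_S$. Then $\phi(t_e)=\bar\phi_e(1+m_e)$. By (4), every arc $u=(f\to e)$ that ends in our time interval satisfies

$$T_u\phi(t_e)=t_e-t_f . \tag{10}$$

**The arc peers.** For each arc $f\to e$, let the lag of its peer rise from zero at slope $1$ on $[t_f,t_e]$. Let it then fall at slope $-\gamma$ until it reaches zero, and stay there until the next period. The fall takes at most $P/\gamma<1$. Two consecutive arcs span less than $4P_0=P-P_0$. Hence the next rise begins only after every arc leaving $e$ has ended.

We now verify (3) on $[P,NP_0-P]$.

Let $v=(e\to g)$ be rising, so $t_e<t<t_g$. Write $H_v=A+\mu T_v\ell_S$, where $A$ is the contribution of the arcs entering $e$. By (7) and (10), $A(t_e)=T_v\phi(t_e)$, and so $H_v(t_e)=T_v$. With $s=t_e$, the third alternative in (3) becomes

$$A(t)<D(t),\qquad\text{where }\ D(t)=T_v\phi(t)-(t-t_e).$$

We have $D(t_e)=A(t_e)$, and $D(t_g)=0$ by (10). Since $\mu P\gamma\le1/2$, the slope of $D$ lies in $[-3/2,-1/2]$. The slope of $A$ is at most $-4$ while $A$ is positive, and afterwards $A$ stays zero until $t_g$. Thus $A<D$ on $(t_e,t_g)$.

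For $S$, note that $\ell_S=0$ while $F$ rises, because $F$ joins consecutive events that are both base. At any other time $t$, let $s$ be the end of the most recent rise of $F$. Then $0<t-s<P$ and $\ell_F(s)=1$, so

$$H_S(s)-H_S(t)=2P\min\{\gamma(t-s),1\}>t-s .$$

Lemma 2 gives a trajectory on $[P,NP_0-P]$. It is never zero, because the rises of the arcs between base events cover this interval. The lags are bounded independently of $N$, and $Q$ starts from zero with bounded derivative. Hence the state at time $P$ has a computable bound $B$ that does not depend on $N$. ∎

### G. Proof of Lemma 6

The non-core peers receive no relay traffic. They empty within a time proportional to the initial state and then remain empty. During that time the rest of the state grows by at most a constant factor. It therefore suffices to consider trajectories on which they are empty.

Define

$$V=\max_{v\text{ core}}\frac{W_v}{T_v},\qquad \phi=1-\mu\ell_S,\qquad \delta=\mu T_S=4P\theta^2 .$$

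For an arc peer $u$, put $\omega_u=\ell_u/T_u+\mu\ell_S$. The definitions in (7) give

$$\omega_u\le \frac{W_u}{T_u},\qquad \mu\ell_S\le\delta V,\qquad \frac{H_S}{T_S}=\frac{\ell_F}{2}\le\frac V2, \tag{11}$$

$$\frac{H_v}{T_v}=\frac1{\deg(e)}\sum_{u\text{ entering }e}\omega_u\qquad\text{for every arc } v\text{ leaving }e. \tag{12}$$

**Step 1: $V$ is nonincreasing.** Otherwise, on some interval, $V$ first attains its maximum $\bar V>0$ at a time $t$ after the left endpoint. By Lemma 1, every peer attaining this maximum at $t$ is idle. By (11), such a peer is not $S$.

By (11) and (12), each arc $u$ feeding it has $\omega_u=W_u/T_u=\bar V$. Since $\mu\ell_S\le\delta\bar V<\bar V$, we have $\ell_u>0$. So $u$ attains the maximum and is busy, which is a contradiction.

**Step 2: some trajectory has $V\equiv1$ on $(-\infty,0]$.** Suppose there were $T$ and $c<1$ such that $V(0)\le1$ always implies $V(T)\le c$. Scaling and iteration would empty the network by time $T/(1-c)$, and the packing would be safe.

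Hence, for each integer $k\geq 1$, there is a trajectory on $[-k,0]$ with $1-1/k\le V\le1$. The states and the cumulative services are uniformly Lipschitz, so a subsequence converges locally uniformly. The limit satisfies (1). It is also work-conserving, since a peer that is busy in the limit at time $t$ is busy near $t$ in all late approximants. We fix this limit trajectory. On it, $1-\delta\le\phi\le1$.

**Step 3: occurrences propagate backward.** Say that an event $e$ *occurs* at time $t$ if $\omega_u(t)=1$ for every arc $u$ entering $e$. Equivalently, $\ell_u(t)=T_u\phi(t)$ for these arcs.

Suppose that $W_v(t)=T_v$. Let $s\le t$ be the last time at which $v$ is idle, which exists by Lemma 1. On $[s,t]$, the function $W_v$ is nonincreasing and at most $T_v$, so it is constant. This has two consequences.

- We have $H_v(s)=T_v$. Thus $v\neq S$, and by (11) and (12) the tail event of $v$ occurs at $s$.
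- We have $\sigma_v=0$ almost everywhere on $[s,t]$. Thus $\ell_v$ rises from zero at slope $1$ on this interval.

Since $V(0)=1$, some event occurs. Moreover, if $e$ occurs at $t$, then $W_u(t)=T_u$ for every arc $u=(f\to e)$. Therefore

$$f\text{ occurs at }\ t-T_u\phi(t),\ \text{ and }\ell_u\text{ rises at slope }1\text{ from then until }t. \tag{13}$$

**Step 4: distinct occurrences of an event are at least $1/4$ apart.** Suppose that $e$ occurs at $t$ and $t'$, where $0<t'-t<1/4$. Let $u$ enter $e$. Since $T_u\phi(t')\ge1/4$, the rise of $\ell_u$ that ends at $t'$ covers $[t,t']$. Hence

$$t'-t=\ell_u(t')-\ell_u(t)=-\mu T_u\bigl(\ell_S(t')-\ell_S(t)\bigr)\le\mu P\gamma\,(t'-t)<t'-t,$$

which is impossible.

**Step 5: the occurrence times form a straight function.** A backward step in (13) takes a time equal to the span of the arc multiplied by $\phi(t)/\bar\phi_e$. This factor lies in $[1-\delta,1+2\delta]$.

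Start from one occurrence, and follow backward two paths that have the same endpoints and span at most $2P_0$. They give two occurrences of the same event at distance at most $6P_0\delta$. By (5), $6P_0\delta<\theta<1/4$. By Step 4, these occurrences coincide.

By (T2), (T3) and (13), the last event of some block $k_0$ occurs. Fix one such occurrence. Working backward block by block, assign a time $t_e$ to every event of block $k$, and to the last event of block $k-1$, by following any path backward from the last event of block $k$.

The preceding observation shows that the choice of path is irrelevant. It also applies to the arcs between consecutive blocks. So every arc $f\to e$ up to block $k_0$ satisfies

$$t_e-t_f=\frac{\phi(t_e)}{\bar\phi_e}\,(\bar t_e-\bar t_f).$$

Any three consecutive base events are thus collinear. Consequently $t_e=\lambda\bar t_e+c$ on all base events, for constants $\lambda$ and $c$. At each base event $\phi(t_e)=\lambda$, so $\lambda\in[1-\delta,1]$.

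Put $y_e=(t_e-c)/\lambda-\bar t_e$. This function is straight and vanishes on base events. Its slopes are

$$m_e=\frac{\phi(t_e)}{\lambda\bar\phi_e}-1,\qquad |m_e|\le3\delta . \tag{14}$$

By (T3), $|y_e|\le6P_0\delta<\theta$ for every event. By (T4), $y$ corresponds to a sequence, which we write as $(\theta^3\xi^k)_{k\le k_0}$.

**Step 6: this sequence is a run.** Consider $g_j$ and $h_j$ in block $k$. Both have slope zero. By (14), $\phi(t_{g_j})=\lambda(1-\mu\eta_j)$ and $\phi(t_{h_j})=\lambda$. Therefore

$$\ell_S(t_{g_j})-\ell_S(t_{h_j})=\lambda\eta_j,\qquad t_{g_j}-t_{h_j}=\lambda(\bar t_{g_j}+y_{g_j}-\bar t_{h_j}).$$

The slopes of $\ell_S$ lie in $[-\gamma,1]$. The time difference must therefore be at least $\lambda\eta_j$ or at most $-\lambda\eta_j/\gamma$. By (6), $y_{g_j}\notin(\alpha_j,\beta_j)$.

Since $|y_{g_j}|<\theta$, it follows that $y_{g_j}\notin\theta^3I_j$. By (T4), this means $L_j(\xi^{k-1},\xi^k)\notin I_j$. This holds for every $j$ and every $k\le k_0$, so the system has arbitrarily long runs. ∎
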